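# The Matching Polytope Has No Small Submodular Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference with a submodular extension amounts to optimising over a polymatroid. A polymatroid has exponentially many constraints, so lower bounds on the size of linear programs (LPs) do not limit what it can express. We ask whether it can express non-bipartite matching, the standard example of a tractable problem with no compact LP. We show that (i) any description of the perfect matching polytope on $n$ vertices by linear constraints, auxiliary variables and arbitrary polymatroids has size at least $\exp(n^{1/500})$, where a polymatroid is charged only for its ground set; (ii) the bound persists if the odd-set constraints may be violated by $n^{-1/100}$; and (iii) for a fully connected Potts model, every variational bound built from a small submodular extension has unbounded error at low temperature, whatever the encoding. The first result extends Rothvoss's theorem from linear inequalities to polymatroids, with a weaker exponent. All results are unconditional.

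## 1 Introduction

Submodularity is one of the main sources of tractable inference in discrete conditional random fields (CRFs). Djolonga and Krause (2014) used it to bound the log-partition function from above. Zhang et al. (2015) carried the method over to multi-label energies by extending them to submodular functions on a larger ground set. Pansari et al. (2018) then showed that at zero temperature such an extension becomes an LP relaxation of the MAP problem, and recovered the relaxations of Kleinberg and Tardos (2002) in this way. Those relaxations happen to have polynomial size. In general, an LP over a polymatroid has exponentially many constraints, yet can be solved with polynomially many function evaluations.

How much can be expressed when the encoding and the submodular functions are chosen freely? For ordinary LPs the corresponding question was posed by Yannakakis (1991). Fiorini et al. (2015) proved strong lower bounds for several NP-hard problems. Rothvoss (2017) proved that even the matching polytope needs $2^{\Omega(n)}$ inequalities, and Braun and Pokutta (2015) extended this to approximations. These results do not cover polymatroids, since a single matroid polytope can require an LP of exponential size (Rothvoss, 2013). Nor does it help that a polymatroid agrees with a small LP near each of its points, because the matching polytope has the same property near each vertex (Ventura and Eisenbrand, 2003). To our knowledge, it was open whether matching could be written compactly in terms of polymatroids.

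In this paper we prove that it cannot. The proof has three ingredients. First, we show that two points of a polymatroid with small average slack are close in a transport metric, up to a polylogarithmic factor. This inequality is inspired by the bound of Razborov (1992) on submodular complexity measures. It is proved by the Gaussian interpolation behind Slepian-type inequalities (see Müller, 2001). Second, we show that any low-dimensional encoding of matchings becomes nearly linear after averaging over random blocks, in the spirit of the polynomial method of Razborov (2003). Third, we hide many four-vertex tests at random positions, as in the hidden matching problem of Gavinsky et al. (2008). The distance labels of Thorup and Zwick (2005) then let us rebuild a non-tight constraint from tight ones, which is a contradiction. We finish by deducing a lower bound for inference in dense CRFs.

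## 2 Preliminaries

**Submodular Functions** A function $F$ on the subsets of $[m]=\{1,\dots,m\}$ is submodular if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$ for all $A,B$. We assume $F(\emptyset)=0$ and write $s(A)=\sum_{i\in A}s_i$. Throughout, $\ell=\ln m$, and constants in $O(\cdot)$ are absolute.

**Polymatroids** The extended polymatroid and the base polytope of $F$ are
$$EP(F)=\{s: s(A)\le F(A)\ \ \forall A\},\qquad B(F)=\{s\in EP(F): s([m])=F([m])\}.$$
Every point of $EP(F)$ lies below a point of $B(F)$. A product of base polytopes is the base polytope of the direct sum of the functions.

**Lovász Extension** The Lovász extension is $f(z)=\max_{s\in B(F)}\langle z,s\rangle$. The *slack* of $s\in B(F)$ in direction $z$ is
$$\mathrm{sl}(z,s)=f(z)-\langle z,s\rangle\ge0.$$
It is convex and positively homogeneous in $z$.

**Property 1** (Edmonds, 1970). *The function $f$ is linear on each cone on which the order of the coordinates is fixed. Moreover, with $G(A)=F(A)-s(A)$, we have $\mathrm{sl}(z,s)=\int_{\mathbb R}G(\{i:z_i\ge\theta\})\,d\theta$.*

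**Property 2** (Devanur et al., 2013). *For each $s\in B(F)$ there are numbers $\gamma_{ij}\ge0$ such that, for all $z$,*
$$\max_{i\ne j}\gamma_{ij}(z_i-z_j)_+\ \le\ \mathrm{sl}(z,s)\ \le\ \sum_{i\ne j}\gamma_{ij}(z_i-z_j)_+ .$$

To see this, let $A_{ij}$ minimise $G$ among the sets containing $i$ but not $j$, and put $\gamma_{ij}=G(A_{ij})$. A non-negative submodular function is subadditive under both unions and intersections, and $A=\bigcup_{i\in A}\bigcap_{j\notin A}A_{ij}$. Now apply Property 1.

**Finite Metrics** We use the following form of the Thorup–Zwick construction. It extends from metrics to pseudometrics by identifying points at distance zero.

**Property 3** (Thorup and Zwick, 2005). *For every pseudometric $\rho$ on $[m]$ there are sets $\mathcal C(i)\subseteq[m]$ of size $O(\ell^2)$ such that any $i,j$ have a common element $o\in\mathcal C(i)\cap\mathcal C(j)$ with $\rho(i,o)+\rho(j,o)\le O(\ell)\,\rho(i,j)$.*

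**Matching Polytope** For even $n$, let $P_n$ be the convex hull of the perfect matchings of the complete graph on $n$ vertices. Let $\delta(U)$ be the set of edges with exactly one endpoint in $U$. By Edmonds (1965), $P_n$ is described by non-negativity, the degree equations, and the constraints $x(\delta(U))\ge1$ for all $U$ of odd size.

**CRF and Potts Energy** A CRF assigns a label $x_a\in[L]$ to each of $n$ variables. The fully connected Potts model with unit weights has energy
$$E_\phi(x)=\sum_a\phi_a(x_a)+\sum_{a<b}[x_a\ne x_b].\tag{1}$$
MAP inference minimises $E_\phi$. At inverse temperature $\beta$, the partition function is $Z_\beta(\phi)=\sum_x e^{-\beta E_\phi(x)}$.

## 3 Review: Relaxations from Submodular Extensions

A submodular extension encodes each labeling as a set and agrees with the energy on those sets. With one ground element per variable and label, the bound of Zhang et al. (2015)'s type reads
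$$\log Z_\beta\ \le\ \min_{s\in EP(F)}\sum_a\log\sum_i e^{-\beta s_{ai}}\ =\ \max_{y\in\Delta}\ \sum_aH(y_a)-\beta f(y),\tag{2}$$
where $\Delta$ is a product of simplices and $H$ is the entropy. The unary potentials form the modular part of $F$. As $\beta\to\infty$, problem (2) becomes the relaxation $\min_{y\in\Delta}f(y)$. For hierarchical Potts models, Pansari et al. (2018) use a larger encoding with additional linear consistency constraints.

Submodular functions thus enter in two ways: as a Lovász extension in the objective, and as a polymatroid in the constraints. We allow both, with arbitrary auxiliary variables.

## 4 Polymatroid Formulations via Slack Functions

**Polymatroid Formulations** A *polymatroid formulation* is a system in real variables $w$ that consists of

- linear equations,
- linear inequalities, and
- constraints $s(w)\in EP(F)$ or $s(w)\in B(F)$, each with its own affine map $s(\cdot)$ and its own submodular function $F$.

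It *describes* every affine image of its solution set. Its *size* is the number of inequalities plus the total size of the ground sets. The functions $F$ may take arbitrary real values and need not be efficiently computable. Ordinary extended formulations are a special case, as are intersections of matroid polytopes with linear side constraints.

**Theorem 1.** *Let $n$ be even and sufficiently large. Suppose a polymatroid formulation describes a set $P\supseteq P_n$, and that*
$$x(\delta(U))\ge1-n^{-1/100}\qquad\text{for all }x\in P\text{ and all }U\text{ of odd size.}$$
*Then its size is at least $\exp(n^{1/500})$. In particular, this holds for $P=P_n$.*
(Proof in appendix)

**Factorisation** As in Yannakakis (1991), a formulation yields a factorisation of the slacks.

**Proposition 1.** *Suppose a formulation as in Theorem 1 has size at most $m/3$. Then there are a submodular function $F$ on $[m]$, a point $s_M\in B(F)$ for each perfect matching $M$, and a vector $z_U\in\mathbb R^m$ for each odd set $U$, such that*
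$$\mathrm{sl}(z_U,s_M)=|M\cap\delta(U)|-1+\epsilon_U,\qquad 0\le\epsilon_U\le n^{-1/100}.\tag{3}$$
(Proof in appendix)

**Comparison Inequality** The next proposition is the only property of polymatroids that we need beyond (3). For a finitely supported non-negative measure $\mu$ on $\mathbb R^m$, write $\mathrm{sl}(\mu,s)=\int\mathrm{sl}(z,s)\,d\mu(z)$.

**Proposition 2.** *Let $m$ be sufficiently large. Suppose $\xi\in\mathbb R^m$ satisfies $|\xi_i-\xi_j|\le\int|z_i-z_j|\,d\mu(z)$ for all $i,j$. Then, for all $s,s'\in B(F)$,*
$$|\langle\xi,s-s'\rangle|\le\ell^3\big(\mathrm{sl}(\mu,s)+\mathrm{sl}(\mu,s')\big).$$
(Proof in appendix)

The vector $\xi$ need not be a linear combination of the vectors $z$. We may therefore build it by Lipschitz extension.

## 5 Matching Polytope

Suppose that Theorem 1 fails, and apply Proposition 1 with $m=\lceil3\exp(n^{1/500})\rceil$. Then $\ell=(1+o(1))n^{1/500}$ and $\epsilon_U=O(\ell^{-5})$. Set
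$$K=\lceil\ell^{40}\rceil,\qquad T=8K+6,\qquad R=T^{10}+1 .$$
The number $TR=O(\ell^{440})$ is even and at most $n$. We fix a perfect matching on $n-TR$ of the vertices and work only with the remaining $TR$.

**Block Encoding** Colour these vertices with $T$ colours, using each colour $R$ times. Since $R$ is odd, an odd set $U$ of colours defines an odd set of vertices, whose vector we again call $z_U$.

The *type* of a perfect matching is the multigraph on the colours formed by its bichromatic edges. Let $\sigma(x)\in B(F)$ be the average of $s_M$ over the matchings of type $x$. By (3),
$$\mathrm{sl}(z_U,\sigma(x))=x(\delta(U))-1+\epsilon_U.\tag{4}$$
Fix a perfect matching $x_0$ of the colours. For each pair $e$ of colours, put
$$\nu_e=\frac{\sigma(x_0+2Te)-\sigma(x_0)}{2T},$$
and write $\nu(x)=\sum_e x_e\nu_e$. Finally, let $\mathrm{width}(\xi)=\max_{M,M'}\langle\xi,s_M-s_{M'}\rangle$.

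**Proposition 3.** *There is a colouring such that, for all perfect matchings $x,x'$ of the colours and all $\xi\in\mathbb R^m$,*
$$\big|\langle\xi,\ \sigma(x)-\sigma(x')-\nu(x)+\nu(x')\rangle\big|\le T^7R^{-2}\,\mathrm{width}(\xi).$$
(Proof in appendix)

We fix this colouring from now on.

**Hidden Tests** Consider a template with $T$ positions: $K$ groups of eight, and six spare positions in a fixed order. Group $q$ consists of a *test* $\{a_q,b_q,c_q,d_q\}$ and four *mirror* positions. We place the colours at the positions by a uniformly random bijection.

We draw a set $U$ of positions as follows.

1. Independently for each group, take either the test or the mirror, with equal probability.
2. Toggle the membership of a prescribed set of at most two positions.
3. Bring the size of $U$ to the odd number $T/2$ by adding spare positions. A fair coin decides whether these form an initial or a final segment of the spares.

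Let $\mu^0,\mu^a_q,\mu^b_q,\mu^*_q$ be the laws of $U$ when the toggled set is $\emptyset$, $\{a_q\}$, $\{b_q\}$, $\{a_q,b_q\}$ respectively. Each is invariant under complementation. Draw independent uniform signs $\eta_1,\dots,\eta_K$ and define the signed measures
$$W^t=\sum_{q=1}^K\eta_q(\mu^t_q-\mu^0),\qquad t\in\{a,b,*\}.$$

Each test has four *test edges*. Let $\kappa^t_{\bar e}\in\{0,1\}$ record whether the edge $\bar e$ of test $q$ is cut under $\mu_q^t$:

| $\bar e$ | $a_qb_q$ | $a_qc_q$ | $b_qd_q$ | $c_qd_q$ |
|---|---|---|---|---|
| $(\kappa^a_{\bar e},\kappa^b_{\bar e},\kappa^*_{\bar e})$ | $(1,1,0)$ | $(1,0,1)$ | $(0,1,1)$ | $(0,0,0)$ |

The next proposition says that a function which knows the location of one test edge sees little besides whether that edge is cut. Let $\mathbb E_U$ denote the uniform average over sets of $T/2$ colours.

**Proposition 4.** *Condition on the edge $\bar e$ of test $q$ receiving a given ordered pair $e$ of colours. Let $v$ be a fixed function of $U$ with $\mathbb E_U|v|\le1$ and $\max|v|\le m^2$. Put*
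$$h=\mathbb E_U[v\mid e\in\delta(U)]-\mathbb E_U[v\mid e\notin\delta(U)].$$
*Then $|h|=O(1)$ and, for each $t\in\{a,b,*\}$,*
$$\mathbb E\Big(\int v\,dW^t-\eta_q\,\kappa^t_{\bar e}\,h\Big)^2=O(\ell/\sqrt T),$$
*where the expectation is over the rest of the placement and the signs.*
(Proof in appendix)

**The Contradiction** We compare two matchings that differ in every test. The measures $W^a$ and $W^b$ are supported on constraints that are tight for both matchings, whereas $W^*$ distinguishes them. The first three vectors in the table are linearly independent, but any two of the four share one of the relations
$$\kappa^*=\kappa^a-\kappa^b,\qquad\kappa^*=\kappa^b-\kappa^a,\qquad\kappa^*=\kappa^a+\kappa^b.\tag{5}$$
The hypothesis of Proposition 2 involves only two ground elements at a time. For this reason, relations that hold for two edges at a time suffice to show that $W^*$ cannot distinguish the matchings after all. Appendix B gives the full argument.

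## 6 Potts Model

**Submodular Relaxations** A *submodular relaxation* of the energy (1) has the form
$$\mathcal R(\phi)=\min_{w\in Q}\ \langle\phi,y(w)\rangle+f(z(w)).$$
Here $Q$ is the solution set of a polymatroid formulation, $y$ and $z$ are affine maps, and $f$ is the Lovász extension of any submodular function. None of these depends on $\phi$. Each labeling must be represented by a point $w\in Q$ at which $y(w)$ is its indicator vector and $f(z(w))$ is its pairwise energy. The size of the relaxation is that of the formulation plus the size of the ground set of $f$.

Given any bounded entropy term $\widetilde H$ on $Q$, the associated variational estimate of $\log Z_\beta$ is
$$\mathcal B_\beta(\phi)=\sup_{w\in Q}\ \widetilde H(w)-\beta\big(\langle\phi,y(w)\rangle+f(z(w))\big).$$
This includes (2). It also permits encodings that involve many variables at once.

**Set of Instances** Let the labels be the $\binom n2$ pairs of variables. Put $\phi^0_a(e)=0$ if $a\in e$, and $\phi^0_a(e)=n$ otherwise. In a minimiser of $E_{\phi^0}$, each variable chooses a pair containing itself, because changing one label raises the pairwise energy by at most $n-1$. Two variables then agree only if they choose each other. Hence the minimisers are exactly the perfect matchings. For $\phi$ near $\phi^0$, MAP inference is a weighted perfect matching problem and takes polynomial time.

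**Proposition 5.** *Let $n$ be even and sufficiently large. For every submodular relaxation of size at most $\exp(n^{1/500}/3)$, there are unary potentials $\phi$ arbitrarily close to $\phi^0$ with $\mathcal R(\phi)<\min_xE_\phi(x)$. For these potentials, $\mathcal B_\beta(\phi)-\log Z_\beta(\phi)\to\infty$ as $\beta\to\infty$.*
(Proof in appendix)

When $Q$ has only linear constraints, our proof needs only Rothvoss's theorem. Theorem 1 is what allows polymatroid constraints.

## 7 Discussion

We have shown that arbitrary polymatroids on a polynomial or quasi-polynomial number of elements cannot describe the matching polytope. Submodular extensions therefore fail to capture some tractable inference problems, however the encoding is chosen.

We did not optimise the exponent, and a bound of $2^{\Omega(n)}$ remains open. Our model allows a Lovász extension in the objective, but not constraints of the form $f(z)\le t$, or $s\in tB(F)$ with variable $t$. The theorem also concerns exact or polynomially accurate formulations, and says nothing about constant-factor approximations. Both extensions appear to require further ideas.

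# Appendix

For $z\in\mathbb R^m$ we write $z_{ij}=z_i-z_j$.

## A Proofs for Polymatroid Formulations

### Proof of Proposition 1

For each perfect matching $M$, choose a solution $w_M$ that maps to it. Replace each constraint $s\in EP(F)$ by $s'\in B(F)$ and $s'\ge s$, with new variables $s'$. Then replace each inequality $a(w)\ge0$ by
$$(a(w),\,C-a(w))\in\{s\in\mathbb R^2_+:s_1+s_2=C\},$$
where $C$ is large enough for all the chosen solutions. This segment is a base polytope.

Take the product of all the base polytopes, and pad with dummy elements. The system now consists of linear equations and a single constraint $s(w)\in B(F)$ on $m$ elements. It describes a set between $P_n$ and $P$. Put $s_M=s(w_M)$.

Let $1-\epsilon_U$ be the minimum of $x(\delta(U))$ over this system, so that $0\le\epsilon_U\le n^{-1/100}$. Write $B(F)=\{s:As\le b\}$. LP duality gives $\lambda\ge0$ such that
$$x(\delta(U))-1+\epsilon_U=\lambda^\top(b-As(w))$$
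whenever $w$ satisfies the equations. Let $z_U=A^\top\lambda$. Then $\lambda^\top b\ge f(z_U)$, and equality holds because the left side vanishes at a feasible point. This gives (3). ∎

### Proof of Proposition 2

Let $\rho(i,j)=\int|z_{ij}|\,d\mu$ and $I=\{(i,j):\rho(i,j)>0\}$. If $I$ is empty, then $\xi$ is constant and $\langle\xi,s-s'\rangle=0$. Assume otherwise.

**Step 1: passing to a short list of vectors.** We find $w^1,\dots,w^J$, with $J=\lceil5\ell m^2\rceil$, such that
$$|\xi_{ij}|\le\max_k|w^k_{ij}|\quad\text{for all }i,j\tag{6}$$
and
$$\mathcal E:=\sum_k\big(\mathrm{sl}(w^k,s)+\mathrm{sl}(w^k,s')\big)\le O(\ell^2)\big(\mathrm{sl}(\mu,s)+\mathrm{sl}(\mu,s')\big).\tag{7}$$

Let $a(z)=|I|^{-1}\sum_{I}|z_{ij}|/\rho(i,j)$. Then $a\mu$ is a probability measure. Draw $z$ from it and set $Z=z/a(z)$. For $(i,j)\in I$ we have $\mathbb E|Z_{ij}|=\rho(i,j)$ and $|Z_{ij}|\le m^2\rho(i,j)$. Also $\mathbb E\,\mathrm{sl}(Z,\cdot)\le\mathrm{sl}(\mu,\cdot)$.

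Take independent copies $Z^k$ and put $w^k=5\ell Z^k/k$. The variable $X=5\ell|Z_{ij}|/\rho(i,j)$ lies in $[0,J]$ and has mean $5\ell$. Hence
$$\Pr\big[\max_k|w_{ij}^k|\le\rho(i,j)\big]\le\exp\Big(-\sum_{k=1}^J\Pr[X>k]\Big)\le e^{1-5\ell}.$$
By a union bound, (6) fails with probability at most $e\,m^{-3}$. Since $\sum_k5\ell/k=O(\ell^2)$, Markov's inequality gives (7) with probability at least $1/2$. Fix an outcome satisfying both.

**Step 2: a crude bound.** Let $r=4\sqrt\ell$ and $\Omega=[-r,r]^{J+1}$. For $(\lambda,\tau)\in\mathbb R^J\times\mathbb R$ define
$$Y(\lambda,\tau)=\sum_k(4r+\lambda_k)w^k+\tau\xi,\qquad u(\lambda,\tau)=\mathrm{sl}(Y(\lambda,\tau),s).$$
By (6), on $2\Omega$ each difference $Y_{ij}$ is a combination of the $w^k_{ij}$ with coefficients in $[0,8r]$. The two halves of Property 2 then give $0\le u\le8rm^2\mathcal E$ on $2\Omega$. By convexity, all subgradients of $u$ on $\Omega$ have $1$-norm at most $\Lambda=8m^2\mathcal E$.

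Let $\tilde u$ be the maximum of those affine pieces of $u$ that are active somewhere in $\Omega$. It is convex and piecewise linear, it equals $u$ on $\Omega$, and it is $\Lambda$-Lipschitz everywhere in the maximum norm.

**Step 3: Gaussian interpolation.** By Property 1, the gradient of $u$ jumps only across the hyperplanes $Y_{ij}=0$, whose normals are $(w^1_{ij},\dots,w^J_{ij},\xi_{ij})$. By (6) and convexity, the following holds as an inequality of measures in the interior of $\Omega$:
$$\partial_\tau^2\tilde u\le\sum_k\partial^2_{\lambda_k}\tilde u.$$

Let $g\in\mathbb R^J$ and $g_0\in\mathbb R$ be independent standard Gaussians. Put $\Phi(\theta)=\mathbb E\,\tilde u(\sqrt{1-\theta}\,g,\sqrt\theta\,g_0)$, and let $p_\theta$ be the density of the argument. For $0<\theta<1$, the heat equation gives
$$\Phi'(\theta)=\frac12\int p_\theta\,d\Big(\partial_\tau^2\tilde u-\sum_k\partial_{\lambda_k}^2\tilde u\Big)\le\frac12\int_{(\operatorname{int}\Omega)^c}p_\theta\,d(\partial_\tau^2\tilde u).$$
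On each line in the $\tau$ direction, $\partial_\tau^2\tilde u$ has mass at most $2\Lambda$. We treat the regions $\|\lambda\|_\infty\ge r$ and $|\tau|\ge r$ separately and use $e^{-r^2/2}=m^{-8}$. This gives
$$\Phi'(\theta)\le\Lambda(2J+1)m^{-8}/\sqrt\theta\le\mathcal E/\sqrt\theta .$$

When $\|\lambda\|_\infty\le r$, sublinearity gives $u(\lambda,0)\le5r\mathcal E$. Therefore
$$\Phi(0)\le5r\mathcal E+\Lambda Jm^{-8}\le(5r+1)\mathcal E,\qquad\text{and so}\qquad\Phi(1)\le(5r+3)\mathcal E.$$

For a lower bound, let $c=\mathbb E|g_0|=\sqrt{2/\pi}$. Jensen's inequality, conditional on the sign of $g_0$, gives $2\Phi(1)\ge u(0,c)+u(0,-c)$. Both terms are non-negative, and
$$u(0,\pm c)\ge\langle Y(0,\pm c),s'-s\rangle\ge\pm c\langle\xi,s'-s\rangle-4r\mathcal E.$$
Thus $|\langle\xi,s-s'\rangle|=O(\sqrt\ell)\,\mathcal E$. Together with (7), this gives the claim with $O(\ell^{5/2})$ in place of $\ell^3$. ∎

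## B Proofs for the Matching Polytope

### Proof of Proposition 3

On the span of the differences $s_M-s_{M'}$, let $\|\cdot\|$ be the norm whose unit ball is their convex hull. Then $|\langle\xi,\cdot\rangle|\le\mathrm{width}(\xi)\|\cdot\|$. By John's theorem there is a Euclidean norm with $|\cdot|\le\|\cdot\|\le\sqrt m\,|\cdot|$.

An *increment* is a doubled edge or a 4-cycle on the colours. Let $\mathcal X$ be the set of loopless multigraphs on the colours with all degrees odd and at most $3T$ edges. Write $D_\alpha\sigma(x)=\sigma(x+\alpha)-\sigma(x)$. We first find a colouring such that
$$\|D_\alpha D_{\alpha'}\sigma(x)\|\le\epsilon_1:=O\big((T\log T)^4/R^2\big)\tag{8}$$
for all $x\in\mathcal X$ and all increments $\alpha,\alpha'$.

**Step 1: a product experiment.** Fix $(x,\alpha,\alpha')$, and fix eight colours that include those used by $\alpha$ and $\alpha'$. Choose $r=\lfloor R/8\rfloor$ disjoint random *cells* of 32 vertices. Colour each cell uniformly at random, using each of the eight colours four times. Colour the other vertices uniformly at random with the remaining supply of colours. The resulting colouring $\chi$ is uniform.

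Outside the cells, draw a uniform perfect matching of type $x$. In each cell independently, draw a uniform perfect matching of type $0$, $\alpha$ or $\alpha'$, with probabilities $1-p$, $p/2$ and $p/2$. Call the union $M$.

Given $\chi$, the law of $M$ is invariant under colour-preserving permutations. These act transitively on the matchings of each type. Therefore, with $\bar D=(D_\alpha+D_{\alpha'})/2$ and a fixed matching $M_0$,
$$\psi_\chi(p):=\mathbb E[s_M\mid\chi]-s_{M_0}=(1+p\bar D)^r\sigma(x)-s_{M_0}.$$
This is a polynomial in $p$ with $\psi_\chi''(0)=r(r-1)\bar D^2\sigma(x)$. For $p\in[0,1]$ it satisfies $\|\psi_\chi(p)\|\le1$.

**Step 2: a bound for complex $p$.** Within one cell, conditional expectation given the colouring is an operator $A_p=(1-p)A_0+pA_1$. It maps $L^2$ of the uniform matching to $L^2$ of the uniform colouring. By symmetry, $A_0$ and $A_1$ are contractions that preserve constants and means.

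Two matchings that differ on a 4-cycle both have type $0$ under some common colouring, and such exchanges connect all matchings. Hence $A_0$ has norm $\lambda<1$ on functions of mean zero, where $\lambda$ is an absolute constant. For complex $|p|\le p_0:=(1-\lambda)/2$ we obtain
$$\|A_p\|\le\max(1,\lambda+2|p|)=1.$$
The same bound holds for $A_p^{\otimes r}$, also on functions with values in a Euclidean space.

Condition on the cells and on everything outside them, apply this operator, and use Jensen's inequality. This gives $\mathbb E_\chi|\psi_\chi(p)|^2\le1$ for $|p|\le p_0$. By Parseval's identity on the circle, the coefficients of $\psi_\chi$ satisfy $\mathbb E_\chi|\psi_{\chi,j}|\le p_0^{-j}$. Thus
$$\mathbb E_\chi\sum_{j>d}\|\psi_{\chi,j}\|\,(p_0/2)^j\le\sqrt m\,2^{-d}.$$

**Step 3: second differences.** There are $T^{O(T)}$ triples $(x,\alpha,\alpha')$, and $\ell\le T$. So for some $d=O(T\log T)$, there is one colouring for which the last sum is at most $1$ for every triple.

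For this colouring, the degree-$d$ truncation of $\psi_\chi$ has norm at most $2$ on $[0,p_0/2]$. Apply Markov's polynomial inequality twice to each linear functional of the truncation. This gives $\|\psi_\chi''(0)\|=O(d^4)$, and hence
$$\|(D_\alpha+D_{\alpha'})^2\sigma(x)\|=O(d^4/R^2).$$
The case $\alpha=\alpha'$ bounds the two pure terms in this square, and (8) follows.

**Step 4: linearity.** Write $\approx$ for equality up to norm $O(T\epsilon_1)$. Suppose $x'$ arises from a perfect matching $x$ by exchanging $ab,cd$ for $ac,bd$. Let $C$ be the 4-cycle on these four edges. Then
$$x+C=x'+2ab+2cd.\tag{9}$$
Any two perfect matchings are joined by at most $T/2$ exchanges. By (9), they are joined inside $\mathcal X$ by $O(T)$ additions and removals of increments.

By (8), it follows that $D_\alpha\sigma(y)\approx D_\alpha\sigma(x_0)$ whenever $y$ is a perfect matching plus at most three increments, or $y=x_0+2je$ with $j<T$. The second case gives $D_{2e}\sigma(x_0)\approx2\nu_e$. Since $C+C=\sum_{e\in C}2e$, we also get $D_C\sigma(x_0)\approx\nu(C)$.

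Applying $\sigma$ to (9) now gives $\sigma(x)+\nu(C)\approx\sigma(x')+2\nu_{ab}+2\nu_{cd}$, that is,
$$\sigma(x')-\sigma(x)\approx\nu(x')-\nu(x).$$
Summed over at most $T/2$ exchanges, the error is $O(T^2\epsilon_1)\le T^7/R^2$. ∎

### Proof of Proposition 4

**Remark 1 (harmonic analysis on a slice).** Let $N=T-2$ and $|k-N/2|\le1$. Consider the vectors $y\in\{\pm1\}^N$ with $k$ positive entries, under the uniform measure. We use the following standard facts (see Filmus and Mossel, 2019).

The real functions on this slice form an orthogonal sum of pairwise non-isomorphic, absolutely irreducible representations $V_j$ of the symmetric group, for $0\le j\le\min(k,N-k)$. The space $V_j$ is spanned by the products $(y_{i_1}-y_{i_2})\cdots(y_{i_{2j-1}}-y_{i_{2j}})$ over distinct indices. It is isomorphic to the span of the same polynomials on the whole cube, and
$$\dim V_j=\binom Nj-\binom N{j-1}\ge\frac1{j+1}\binom Nj .$$

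We draw two consequences. Identify a signed measure $\omega$ with its density, and let $\omega^{=j}$ be its component in $V_j$. First, for a uniformly random permutation $\tau$, Schur orthogonality gives
$$\mathrm{Var}_\tau\langle v,\tau\omega\rangle=\sum_{j\ge1}\frac{\|v^{=j}\|_2^2\,\|\omega^{=j}\|_2^2}{\dim V_j}.\tag{10}$$

Second, the squared norms on the slice and on the cube are proportional on $V_j$, by irreducibility. Evaluating one product shows that their ratio is $4^j(k)_j(N-k)_j/(N)_{2j}\ge\frac12$, where $(\cdot)_j$ is the falling factorial. By Cauchy–Schwarz,
$$\|\omega^{=j}\|_2^2\le2A_j(\omega),\qquad\text{where}\quad A_j(\omega)=\sum_{|S|=j}\Big(\int\prod_{i\in S}y_i\,d\omega\Big)^2.\tag{11}$$

**Step 1: the means.** The edge $e$ is cut with probability close to $1/2$, so $|h|=O(1)$. Let $\theta_{q'}=\int v\,d(\mu^t_{q'}-\mu^0)$. The signs are independent, so the quantity to be bounded equals
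$$\mathbb E(\theta_q-\kappa^t_{\bar e}h)^2+\sum_{q'\ne q}\mathbb E\,\theta_{q'}^2 .$$

Encode $U$ by $y\in\{\pm1\}^T$, and split according to the four values $\pi$ of $y$ on $e$. Let $v_\pi$ and $\omega_\pi$ be the corresponding restrictions of $v$ and of $\mu^t_{q'}-\mu^0$. They live on a slice as in Remark 1, and $\theta_{q'}=\sum_\pi\langle v_\pi,\tau\omega_\pi\rangle$.

Each of our measures is invariant under complementation. So under each of them, $\pi$ is uniform either on the two cut patterns or on the two uncut patterns. Hence $\mathbb E\theta_q=\kappa^t_{\bar e}h$, and $\mathbb E\theta_{q'}=0$ for $q'\ne q$.

Put $b=0$ if $q'=q$, and $b=2$ otherwise. It remains to bound (10) by $O(\ell\,T^{-(b+1)/2})$ for each pair $v_\pi,\omega_\pi$.

**Step 2: the measure.** The polynomial $\sum_jA_j(\omega)\vartheta^j$ is multiplicative over product measures. Let $0<\vartheta\le1$. Each group other than $q$ and $q'$ contributes the factor
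$$G(\vartheta)=\tfrac12\big((1+\vartheta)^8+(1-\vartheta)^8\big).$$
The remaining $O(1)$ positions contribute $O(1)$.

If $q'\ne q$, then one factor of $\omega_\pi$ is a signed measure on group $q'$ and the spares. It has mass zero and is invariant under negation, so its moments of degree $0$ and $1$ vanish. It therefore contributes $O(\vartheta^2)$. In both cases,
$$A_j(\omega_\pi)\le O(1)\,\vartheta^{\,b-j}\,G(\vartheta)^K.\tag{12}$$

**Step 3: levels $j\le\ell^2$.** Extend $v_\pi$ by zero to the cube, and divide it by the measure of the slice. The resulting function $\varphi$ satisfies $\|\varphi\|_1\le5$ and $\|\varphi\|_\infty\le m^3$, so $\|\varphi\|_{\ell/(\ell-1)}=O(1)$. The hypercontractive inequality (O'Donnell, 2014, Chapter 9) gives
$$A_j(v_\pi)=\sum_{|S|=j}\hat\varphi(S)^2\le(\ell-1)^j\|\varphi\|_{\ell/(\ell-1)}^2=O(\ell^j).$$

Take $\vartheta=T^{-1/2}$ in (12), so that $G(\vartheta)^K=O(1)$. By (11) and $\binom Nj\ge(N/j)^j$, these levels contribute at most
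$$O(T^{-b/2})\sum_{1\le j\le\ell^2}(j+1)\Big(\frac{2j\ell}{\sqrt T}\Big)^j=O\big(\ell\,T^{-(b+1)/2}\big).$$

**Step 4: levels $j>\ell^2$.** Take $\vartheta=j/(N-j)$. Then $\binom Nj\vartheta^j$ is the largest term in the expansion of $(1+\vartheta)^N$, so it is at least $(1+\vartheta)^N/(N+1)$. Also
$$\frac{G(\vartheta)}{(1+\vartheta)^8}=\frac{1+(1-2j/N)^8}{2}\le1-\frac jN .$$
Since $8K\le N\le9K$, inequality (12) gives $A_j(\omega_\pi)/\dim V_j=O(T^2e^{-j/9})$. As $\|v_\pi\|_2^2\le m^4$, these levels contribute $O(T^2e^{4\ell-\ell^2/9})=o(T^{-2})$.

Summing over $q'$ gives $O(\ell T^{-1/2})+K\cdot O(\ell T^{-3/2})=O(\ell/\sqrt T)$. ∎

### Proof of Theorem 1

We continue from Section 5 and derive a contradiction. We identify a measure on sets $U$ with its image under $U\mapsto z_U$.

**Step 1: a metric and flows.** Start with the uniform distribution on sets of $T/2$ colours. For each pair $i,j\in[m]$, add mass $m^{-2}$ at such a set maximising $|(z_U)_{ij}|$. Call the result $\mu$. Its total mass is at most $2$. Define
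$$\rho(i,j)=\int|(z_U)_{ij}|\,d\mu,$$
and take the sets $\mathcal C(i)$ from Property 3. If $\rho(i,j)>0$, then $U\mapsto(z_U)_{ij}/\rho(i,j)$ satisfies the hypotheses of Proposition 4. If $\rho(i,j)=0$, then $(z_U)_{ij}=0$ for all sets of $T/2$ colours.

By (4), the points $\sigma(x_0)$ and $\sigma(x_0+2Te)$ have slack $O(T)$ under $\mu$. Proposition 2 gives $|\langle\xi,\nu_e\rangle|=O(\ell^3)$ for every $\xi$ that is $1$-Lipschitz with respect to $\rho$. By LP duality, there are flows $\varphi_e\ge0$ with
$$\langle\xi,\nu_e\rangle=\sum_{i,j}\varphi_e(i,j)\,\xi_{ij}\quad\text{for all }\xi,\qquad\sum_{i,j}\varphi_e(i,j)\rho(i,j)=O(\ell^3).\tag{13}$$
All of these objects are fixed before the tests are placed.

**Step 2: two matchings.** Now draw the placement and the signs. Define perfect matchings $x,x'$ of the colours as follows. Both match the spares in consecutive pairs, and both match each mirror internally in the same way. If $\eta_q=1$, then $x$ uses $a_qb_q,c_qd_q$ and $x'$ uses $a_qc_q,b_qd_q$. If $\eta_q=-1$, the roles are reversed.

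Under $\mu^0$, $\mu_q^a$ and $\mu_q^b$, each of the two matchings has exactly one edge in $\delta(U)$. Under $\mu^*_q$ we have $x'(\delta(U))-x(\delta(U))=2\eta_q$. Put $\zeta^t=\int z_U\,dW^t$. By (4),
$$\langle\zeta^*,\sigma(x)-\sigma(x')\rangle=2K.\tag{14}$$

**Step 3: good elements.** Suppose the edge $\bar e$ of test $q$ receives the pair $e$. Let $h_e(i,o)$ be the quantity $h$ of Proposition 4 for the function $(z_U)_{io}$. Call $i$ *good for $\bar e$* if, for all $o\in\mathcal C(i)$ and all $t$,
$$\big|\zeta^t_{io}-\eta_q\,\kappa_{\bar e}^t\,h_e(i,o)\big|\le\ell^{-5}\rho(i,o).$$
We have $\ell/\sqrt T=O(\ell^{-19})$. By Proposition 4, Chebyshev's inequality and a union bound over $\mathcal C(i)$,
$$\Pr[\,i\text{ is not good for }\bar e\mid e\,]=O(\ell^{2}\cdot\ell^{-19}\cdot\ell^{10})=O(\ell^{-7}).\tag{15}$$

Let $\mathcal G$ be the set of elements that are good for at least one test edge. Take $i,j\in\mathcal G$, good for $\bar e$ and $\bar e'$ respectively, and let $o$ be their common element from Property 3. Since $\zeta^t_{ij}=\zeta^t_{io}-\zeta^t_{jo}$, the vector $(\zeta^a_{ij},\zeta^b_{ij},\zeta^*_{ij})$ is within $O(\ell^{-4})\rho(i,j)$ of a linear combination of $\kappa_{\bar e}$ and $\kappa_{\bar e'}$. These two vectors satisfy a common relation from (5). Hence, for an absolute constant $C$,
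$$|\zeta^*_{ij}|\le|\zeta^a_{ij}|+|\zeta^b_{ij}|+C\ell^{-4}\rho(i,j)=:\rho'(i,j)\qquad\text{for all }i,j\in\mathcal G.$$

The function $\rho'$ is a pseudometric on all of $[m]$. Define
$$\xi_i=\min_{j\in\mathcal G}\big(\zeta^*_j+\rho'(i,j)\big),$$
or $\xi=0$ if $\mathcal G$ is empty. Then $\xi=\zeta^*$ on $\mathcal G$, and $|\xi_{ij}|\le\rho'(i,j)$ for all $i,j$.

**Step 4: $\xi$ barely separates the matchings.** Apply Proposition 2 to $\xi$ with the measure $|W^a|+|W^b|+C\ell^{-4}\mu$. The first two parts have total mass at most $4K$. On their support, both $\sigma(x)$ and $\sigma(x')$ have slack $\epsilon_U=O(\ell^{-5})$. Under $\mu$ both have slack $O(T)$. Therefore
$$|\langle\xi,\sigma(x)-\sigma(x')\rangle|=O(T/\ell).\tag{16}$$

**Step 5: replacing $\zeta^*$ by $\xi$ costs little.** Put $\xi'=\xi-\zeta^*$. Then $|\xi'_{ij}|\le\rho'(i,j)+|\zeta^*_{ij}|$. By Proposition 4,
$$\mathbb E[(\xi'_{ij})^2\mid e]=O(\rho(i,j)^2).$$
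Moreover, $\xi'_{ij}=0$ if both $i$ and $j$ are good for $\bar e$. Cauchy–Schwarz and (15) give $\mathbb E[\,|\xi'_{ij}|\mid e\,]=O(\ell^{-7/2})\rho(i,j)$.

The flow $\varphi_e$ is determined by $e$, so (13) gives $\mathbb E|\langle\xi',\nu_e\rangle|=O(\ell^{-1/2})$. The matchings $x$ and $x'$ differ exactly in the $4K$ test edges. Hence some placement and some choice of signs satisfy
$$|\langle\xi',\nu(x)-\nu(x')\rangle|=O(T/\sqrt\ell).$$
Fix such an outcome.

The differences of $\xi'$ are dominated, in the sense of Proposition 2, by the measure $|W^a|+|W^b|+|W^*|+C\ell^{-4}\mu$. This measure has mass $O(T)$. By (3), every $s_M$ has slack at most $TR$ at every $z_U$. Proposition 2 thus gives $\mathrm{width}(\xi')=O(\ell^3T^2R)$. By Proposition 3,
$$|\langle\xi',\sigma(x)-\sigma(x')\rangle|\le O(T/\sqrt\ell)+O(\ell^3T^9/R)=O(T/\sqrt\ell).\tag{17}$$

Since $\zeta^*=\xi-\xi'$, equations (14), (16) and (17) give $2K=O(T/\sqrt\ell)$. As $T=8K+6$, this is false for large $n$. ∎

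## C Proofs for the Potts Model

### Proof of Proposition 5

We always have $\mathcal R(\phi)\le\min_xE_\phi(x)$. Suppose that equality holds on a neighbourhood of $\phi^0$. Let $Q^*\subseteq Q$ be the set of minimisers of the relaxation at $\phi^0$. Let $\mathcal Y$ be the set of indicator vectors of the optimal labelings at $\phi^0$.

Take $w\in Q^*$ and any direction $\theta$. For small $t>0$,
$$\mathcal R(\phi^0)+t\langle\theta,y(w)\rangle\ge\mathcal R(\phi^0+t\theta)=\mathcal R(\phi^0)+t\min_{y\in\mathcal Y}\langle\theta,y\rangle .$$
Hence $y(w)\in\operatorname{conv}\mathcal Y$. Conversely, $Q^*$ is convex and contains a representative of each optimal labeling. So $y(Q^*)=\operatorname{conv}\mathcal Y$. For $a<b$, let $x_{ab}$ be the coordinate of $y$ for variable $a$ and label $\{a,b\}$. This linear map sends $\operatorname{conv}\mathcal Y$ onto $P_n$.

By the minimax theorem, there is a point $s$ in the base polytope of $f$ such that
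$$\langle\phi^0,y(w)\rangle+\langle s,z(w)\rangle\ge\mathcal R(\phi^0)\qquad\text{for all }w\in Q.$$
The objective of the relaxation is the left side plus $\mathrm{sl}(z(w),s)$. So $Q^*$ consists of those $w\in Q$ for which this inequality is an equation and $\mathrm{sl}(z(w),s)=0$. By Property 2, the last condition is equivalent to the inequalities $z_i(w)\le z_j(w)$ for all pairs with $\gamma_{ij}>0$.

If the relaxation has size $m$, we have described $P_n$ by a polymatroid formulation of size at most $m+m^2<\exp(n^{1/500})$. This contradicts Theorem 1.

Hence there are potentials $\phi$ arbitrarily close to $\phi^0$ with $\mathcal R(\phi)<\min_xE_\phi(x)$. For these,
$$\mathcal B_\beta(\phi)-\log Z_\beta(\phi)\ge\beta\big(\min_xE_\phi(x)-\mathcal R(\phi)\big)-\sup|\widetilde H|-n\log L,$$
which tends to infinity with $\beta$. ∎
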